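# Large deviations on partitions in every norm and at every speed

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove upper and lower Sanov bounds for the empirical measure on a finite partition, valid for every sample size, every set of distributions and every seminorm. The relative error in the exponent can be made arbitrarily small. The price is an additive constant and an enlargement of the set by a constant multiple of a Poisson mean error. The constants depend on neither the partition nor the seminorm.

Consequently, if the expected cell counts are bounded away from zero and the mean error tends to zero, Sanov's formula holds for every Lipschitz statistic at any speed, provided that the rescaled rate has a continuous limit. For $m$ equiprobable cells this implication holds for all seminorms if and only if $m=O(n)$. Applications to goodness-of-fit statistics, histograms and growing contingency tables are given.

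*MSC:* 62G10; 60F10

*Keywords:* Large deviations; Partitions; Sanov's theorem; I-divergence; $\chi^2$-divergence; Contingency tables

## 1. Introduction

We consider tail probabilities of statistics computed from grouped data. Let $X_1,\dots,X_n$ be independent with distribution $\mu$ on $\mathbb R^d$, and let $\mu_n$ be their empirical measure. Let $\{A_1,\dots,A_m\}$, $m\ge2$, be a partition with $p_j=\mu(A_j)>0$, and put $p=\min_jp_j$. We identify an observation with the index of its cell, and a distribution with its vector of cell probabilities. In limit statements the partition may depend on $n$.

With $h(u)=u\log u-u+1$, the *information divergence* and the $\chi^2$*-divergence* are
$$I(\tau,\mu)=\sum_jp_j\,h(\tau_j/p_j),\qquad \chi^2(\tau,\mu)=\sum_j\frac{(\tau_j-p_j)^2}{p_j}.$$
For a set $\Gamma$ of distributions put $I(\Gamma)=\inf_{\tau\in\Gamma}I(\tau,\mu)$. *Sanov's formula* is the approximation
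$$\log \mathbf P\{\mu_n\in\Gamma\}\approx-nI(\Gamma).\tag{1}$$
Its classical proof counts the possible empirical distributions, which leaves an error $m\log(n+1)$ (Sanov, 1957; Hoeffding, 1965).

Beirlant, Devroye, Györfi and Vajda (2001), continuing Quine and Robinson (1985), showed that (1) produces very different speeds for closely related statistics. For equiprobable cells they obtained the following.

| Statistic | Speed | Condition |
|---|---|---|
| $L_1$ error, $I(\mu_n,\mu)$ | $n$ | $m\log n=o(n)$ |
| $\chi^2(\mu_n,\mu)$ | $n\log m/\sqrt m$ | $m^{3/2}\log n=o(n\log m)$ |
| $I(\mu,\mu_n)$, $\chi^2(\mu,\mu_n)$ | $n/m$ | $m^2\log n=o(n)$ |

Each condition says that $m\log n$ is small compared with the speed. This leaves open when (1) is actually true.

Their computation of Bahadur slopes uses two properties of a statistic under the null hypothesis: its mean tends to zero, and its tail has a large deviation limit. We show that the first property essentially implies the second. If $np$ is bounded away from zero, then (1) holds for every set and in every seminorm, up to moving the boundary of the set by a multiple of $\mathbf E\|\mu_n-\mu\|$ (Theorem 1). For the event $\|\mu_n-\mu\|>t$, with $t$ large compared with the mean and $I(\Gamma)\le1/25$, the boundary need not be moved (Theorem 2).

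Several earlier results avoid the counting argument.

- Csiszár (1984) proved the upper bound in (1) without any error for convex $\Gamma$, but the rejection regions above are not convex. For general sets, Balsubramani (2026) studies an exact identity containing a further dependence term.
- For a fixed class of functions, Wu (1994) related large and moderate deviations of empirical processes to laws of large numbers.
- The inequalities of Talagrand (1996) and Bousquet (2002), and the refinement with the exact rate function by Marchina (2019), involve a uniform bound on the functions. For the $\chi^2$ norm that bound is of order $p^{-1/2}$, and it enters their error terms.
- Augeri (2019) obtained dimension-free mean-field bounds on the discrete cube, in terms of the Rademacher width of the gradients.
- Strzelecka et al. (2017) treated arbitrary norms of vectors with independent symmetric coordinates having log-concave tails, with the rate function rescaled by a universal constant.

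Theorem 1 needs no bound on the seminorm and keeps the exact constant in the exponent. It does for the multinomial distribution what the inequality of Borell (1975) and the Cameron–Martin formula do for Gaussian large deviations.

Section 2 contains the general bounds, and Section 3 treats norms and histograms. Section 4 weakens the last two conditions of the table to $m=o(n)$ and $m\log m=o(n)$, and allows unequal cells. Section 5 treats Pearson's independence statistic in $k\times k$ tables with equiprobable cells, where $k\to\infty$ and $k^2=o(n)$. Its rate function turns out to be a staircase.

We write $e_1,\dots,e_m$ for the unit vectors and use the elementary inequalities
$$\frac{y^2}{2(1+y_+)}\le h(1+y)\le y^2\quad(y\ge-1),\qquad y\log\frac ye\le h(1+y)\le y\log(1+y)\quad(y>0).\tag{2}$$
In particular, for $0<u<1$,
$$I(\mu+u(e_j-\mu),\mu)\le p_j\,h\Big(1+\frac{u(1-p_j)}{p_j}\Big)+(1-p_j)u^2.\tag{3}$$

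## 2. The empirical measure

Let $\|\cdot\|$ be any seminorm on $\{v\in\mathbb R^m:\sum_jv_j=0\}$. Put $\pi v=v-(\sum_jv_j)\mu$. For $w\in[0,\infty)^m$ let
$$W(w)=\mathbf E\|\pi(Y-w)\|,$$
where the $Y_j$ are independent Poisson variables with means $w_j$. Define the *resolution*
$$R=W(w^0)/n,\qquad w^0_j=\max(np_j,1).$$

We first relate $R$ to the mean error. For $L\ge1$,
$$w\le Lw'\quad\Longrightarrow\quad W(w)\le L\,W(w').\tag{4}$$
Indeed, $W$ is nondecreasing by Jensen's inequality. Moreover, if $Y$ has means $Lw'$ and $Y'$ is obtained by keeping each point with probability $1/L$, then $\mathbf E[Y'-w'\mid Y]=(Y-Lw')/L$.

Let $c_l=\mathbf E\|\sum_{i\le l}(e_{X_i}-\mu)\|$. Then $c_l$ is nondecreasing, $c_l/l$ is nonincreasing, and $W(n\mu)=\mathbf Ec_M$ with $M$ Poisson of mean $n$. Since $\mathbf E(M-n)_+=\mathbf E(n-M)_+\le\sqrt n/2$, we get $c_n/2\le W(n\mu)\le3c_n/2$. Hence, by (4),
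$$\tfrac12\,\mathbf E\|\mu_n-\mu\|\ \le\ R\ \le\ \tfrac32\max\Big(1,\frac1{np}\Big)\,\mathbf E\|\mu_n-\mu\|.\tag{5}$$

Let $\Gamma^\rho$ be the set of distributions $\tau$ such that $\|\tau-\sigma\|\le\rho$ for some $\sigma\in\Gamma$.

**Theorem 1.** *Let $n$, the partition and the seminorm be arbitrary. Let $0<\alpha\le1/5$, and let $\rho>0$ satisfy $\rho\ge2\alpha^{-3}R$. Then for every nonempty set $\Gamma$ of distributions,*
$$\log\mathbf P\{\mu_n\in\Gamma\}\le-(1-5\alpha)\,nI(\Gamma^\rho)+4\alpha^{-2}\tag{6}$$
*and*
$$\log\mathbf P\{\mu_n\in\Gamma^\rho\}\ge-(1+3\alpha)\,nI(\Gamma)-1.\tag{7}$$

The proof uses two lemmas. The first says that adaptive sampling is no noisier than Poisson sampling, up to a constant, if each cell has a fixed budget of conditional probability.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ take values in $\{0,e_1,\dots,e_m\}$ and be adapted to a filtration $(\mathcal F_i)_{i=0}^n$. Put $b_i=\mathbf E[\xi_i\mid\mathcal F_{i-1}]$. If $\sum_ib_i\le w$ coordinatewise for a nonrandom vector $w$, then*
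$$\mathbf E\Big\|\pi\sum_i(\xi_i-b_i)\Big\|\le\frac e{e-1}\,W(w).$$

**Proof.** Given $\mathcal F_n$, generate the following independently:

- Poisson variables $M_1,\dots,M_n$ of mean 1;
- for each $i$, vectors $\xi_{i,2},\xi_{i,3},\dots$ in $\{0,e_1,\dots,e_m\}$ with mean $b_i$;
- a vector $Y^0$ of independent Poisson variables with means $w-\sum_ib_i$.

Put $\xi_{i,1}=\xi_i$ and $Y=Y^0+\sum_i\sum_{l\le M_i}\xi_{i,l}$. Since $\mathbf P\{M_i\ge1\}=1-1/e$ and $\mathbf E(M_i-1)_+=1/e$,
$$\mathbf E[Y-w\mid\mathcal F_n]=(1-1/e)\sum_i(\xi_i-b_i).$$
By Jensen's inequality it suffices to show that the $Y_j$ are independent Poisson variables with means $w_j$.

For $z\in(0,1]^m$ write $z^y=\prod_jz_j^{y_j}$ and
$$\beta_i=\mathbf E[z^{\xi_i}\mid\mathcal F_{i-1}]=1+\sum_jb_{ij}(z_j-1).$$
Then
$$\mathbf E[z^Y\mid\mathcal F_n]=e^{\sum_jw_j(z_j-1)}\prod_{i=1}^ne^{-\beta_i}\Big(1+z^{\xi_i}\,\frac{e^{\beta_i}-1}{\beta_i}\Big).$$
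The $i$th factor of the product is $\mathcal F_i$-measurable and has conditional mean 1 given $\mathcal F_{i-1}$. So $\mathbf Ez^Y=e^{\sum_jw_j(z_j-1)}$. □

The second lemma applies to an arbitrary dependent sample. It splits the empirical measure into a random distribution, whose divergence is paid for by that of the sample, and a noise of order $R$.

**Lemma 2.** *Let $(X_1,\dots,X_n)$ have any law $Q$ on $\{1,\dots,m\}^n$, and let $0<\alpha\le1/5$. There is a random distribution $\tau$, a function of the sample, such that*
$$\mathbf E_Q\|\mu_n-\tau\|\le2\alpha^{-2}R\tag{8}$$
*for every seminorm, and*
$$(1-4\alpha)\,n\,\mathbf E_QI(\tau,\mu)\le I(Q,\mu^{\otimes n})+4\alpha^{-2}.\tag{9}$$

**Proof.** All expectations are under $Q$. Let $q_i=(q_{ij})_j$ be the conditional law of $X_i$ given the past $X_1,\dots,X_{i-1}$. By the chain rule,
$$D:=I(Q,\mu^{\otimes n})=\sum_i\mathbf EI(q_i,\mu).$$

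(a) *Construction.* Put $w=\alpha^{-2}w^0$, so that $w_j\ge\alpha^{-2}$ and $w_j\ge25np_j$. Starting from $V^0=0$, define
$$O_i=\{j:V^{i-1}_j<w_j\},\qquad a_i=q_i(O_i),\qquad\zeta_i=1\{X_i\in O_i\},$$
$$b_i=\zeta_i\,q_i(\cdot\mid O_i),\qquad V^i=V^{i-1}+b_i+(1-\zeta_i)e_{X_i},$$
with $b_i=0$ when $\zeta_i=0$. Call the cells of $O_i$ *open* at time $i$, and the others *closed*. A closed cell stays closed. Thus an observation in an open cell is replaced by its conditional law, and an observation in a closed cell is kept. Each step adds mass one, so $\tau=V/n$ with $V=V^n$ is a distribution.

(b) *The noise.* We have $n(\mu_n-\tau)=\sum_i(\zeta_ie_{X_i}-b_i)$. Take $\mathcal F_i=\sigma(X_1,\dots,X_i,\zeta_{i+1})$, with $\zeta_{n+1}=0$. Then
$$b_i=\mathbf E[\zeta_ie_{X_i}\mid\mathcal F_{i-1}],\qquad \sum_ib_{ij}\le w_j+1\le1.04\,w_j.$$
Lemma 1 and (4) give (8), because $1.04\,e/(e-1)<2$.

(c) *The closed cells.* Put $H_j(v)=np_j\,h(v/(np_j))$ and
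$$x=n\mathbf EI(\tau,\mu)=\mathbf E\sum_jH_j(V_j).$$
Define
$$v_j=\sum_ib_{ij},\qquad K_j=\sum_i1\{j\notin O_i,\ X_i=j\},\qquad t_j=\sum_i1\{j\notin O_i\}\,q_{ij}.$$
Then $V_j=v_j+K_j$. If $j$ is open at all times $i\le n$, then $K_j=t_j=0$. Otherwise $v_j\ge w_j$, and $v_j$ is determined by the past as soon as $j$ is closed.

Since $H_j\ge0$ and $H_j'\ge1$ on $[w_j,\infty)$, we have $K_j\le H_j(V_j)$. Therefore
$$t:=\mathbf E\sum_i(1-a_i)=\mathbf E\sum_jt_j=\mathbf E\sum_jK_j\le x.\tag{10}$$

Put $U_j=v_j+t_j$ and $Z_j=K_j-t_j=V_j-U_j$. The variable $Z_j$ is a sum of martingale differences, and $\mathbf EZ_j^2\le\mathbf Et_j$. For a cell that closes,
$$\begin{aligned}H_j(V_j)-H_j(U_j)&=Z_j\log\frac{U_j}{np_j}+V_j\log\frac{V_j}{U_j}-Z_j\\&\le Z_j\log\frac{v_j}{np_j}+|Z_j|\log\Big(1+\frac{t_j}{v_j}\Big)+\frac{Z_j^2}{U_j}.\end{aligned}$$
For the other cells the difference is zero, and we read the three terms as zero.

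The first term has mean zero, since $1\{j\notin O_i\}\log(v_j/(np_j))$ is a function of the past at time $i$. By $\log(1+u)\le\sqrt u$, the second is at most $\alpha|Z_j|\sqrt{t_j}$, whose mean is at most $\alpha\mathbf Et_j$. The third has mean at most $\alpha^2\mathbf Et_j$. As $\mathbf E\sum_jU_j=n$, we obtain
$$x\le\mathbf E\sum_jU_j\log\frac{U_j}{np_j}+2\alpha t.\tag{11}$$

(d) *Comparison with the chain rule.* Put $r_i=\zeta_i/\max(a_i,\alpha)$ and
$$(y_{ij},r_{ij})=\begin{cases}(b_{ij},\,r_i),&j\in O_i,\\(q_{ij},\,1),&j\notin O_i.\end{cases}$$
Then $U_j=\sum_iy_{ij}$, and $y_{ij}=0$ whenever $r_{ij}=0$. Let $n_j=\sum_ir_{ij}$, which is at least $r_{1j}=1$. By the log-sum inequality,
$$\sum_jU_j\log\frac{U_j}{n_jp_j}\le\sum_i\sum_jy_{ij}\log\frac{y_{ij}}{r_{ij}p_j}.$$
Given the past, the $i$th term on the right has mean
$$I(q_i,\mu)+a_i\log\frac{\max(a_i,\alpha)}{a_i}\le I(q_i,\mu)+(\alpha-a_i)_+\le I(q_i,\mu)+\alpha(1-a_i).$$
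Hence
$$\mathbf E\sum_jU_j\log\frac{U_j}{n_jp_j}\le D+\alpha t.\tag{12}$$

It remains to replace $n_j$ by $n$. Given the past, $r_i$ has mean $\bar r_i\le1$ and variance
$$\frac{a_i(1-a_i)}{\max(a_i,\alpha)^2}\le\frac{1-a_i}\alpha.$$
Each cell is open during an initial interval of time, so for every $j$,
$$n_j-n\le M^*:=\max_{l\le n}\Big|\sum_{i\le l}(r_i-\bar r_i)\Big|.$$
Doob's inequality gives $\mathbf EM^*\le2\sqrt{t/\alpha}$. Also $\sum_jU_j=\sum_i(\zeta_i+1-a_i)\le2n$. Thus
$$\mathbf E\sum_jU_j\log\frac{n_j}n\le2\,\mathbf EM^*\le4\sqrt{t/\alpha}\le\alpha t+4\alpha^{-2}.\tag{13}$$
Combining (10)–(13) gives $x\le D+4\alpha x+4\alpha^{-2}$, which is (9). □

**Proof of Theorem 1.** For (6) we may assume $\mathbf P\{\mu_n\in\Gamma\}>0$. Let $Q$ be the conditional law of the sample given $\mu_n\in\Gamma$, so that
$$I(Q,\mu^{\otimes n})=-\log\mathbf P\{\mu_n\in\Gamma\}.$$
By (8) and Markov's inequality, $Q\{\tau\in\Gamma^\rho\}\ge1-\alpha$. So $\mathbf E_QI(\tau,\mu)\ge(1-\alpha)I(\Gamma^\rho)$, and (9) gives (6).

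For (7) fix $\tau\in\Gamma$, and put $u_j=n\tau_j$ and $w=\alpha^{-2}w^0$. A sample from $\tau$ may be too noisy in the cells with $u_j>w_j$, which we call *heavy*. We therefore nearly fix their counts.

Put $a_j=\lfloor u_j\rfloor$ for heavy cells and $a_j=0$ otherwise. Let $b=u-a$ and $n'=\sum_jb_j$, an integer. Let $Q$ be the law of $N=a+N'$, where $N'$ is multinomial with $n'$ trials and mean $b$. Since $b\le w$, Lemma 1 and (4) give $\mathbf E_Q\|N/n-\tau\|\le2\alpha^{-2}R$. The event $B=\{\|N/n-\tau\|\le\rho\}$ thus has $Q(B)\ge1-\alpha$.

Let $P_\tau$ be the multinomial law with parameters $(n,\tau)$, and put $\operatorname{po}(\lambda,l)=e^{-\lambda}\lambda^l/l!$. On the support of $Q$,
$$\frac{Q(N)}{P_\tau(N)}=\frac{\operatorname{po}(n,n)}{\operatorname{po}(n',n')}\prod_{j\text{ heavy}}\frac{\operatorname{po}(b_j,N_j-a_j)}{\operatorname{po}(u_j,N_j)}.$$
The first factor is at most 1, because $\operatorname{po}(l,l)$ decreases in $l$. For a heavy cell, dropping the index,
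$$\frac{\operatorname{po}(b,l)}{\operatorname{po}(u,a+l)}=\frac{e^aa!}{u^a}\binom{a+l}l\Big(\frac bu\Big)^l\le\frac{e^aa!}{a^a}\le e\sqrt u.$$
Here we used $\binom{a+l}l\le(a+1)^l$ and $(a+1)b\le u$.

On heavy cells, $\log(e\sqrt{u_j})\le\sqrt{u_j}\le\alpha u_j\le\alpha H_j(u_j)$. Therefore $\log(Q/P_\tau)\le\alpha nI(\tau,\mu)$. Since $\mathbf E_QN=n\tau$, we also have $\mathbf E_Q\log(P_\tau/P_\mu)=nI(\tau,\mu)$. By data processing,
$$(1+\alpha)nI(\tau,\mu)\ge I(Q,P_\mu)\ge-Q(B)\log P_\mu(B)-\log2.$$
This gives $-\log P_\mu(B)\le(1+3\alpha)nI(\tau,\mu)+1$. As $B\subset\{N/n\in\Gamma^\rho\}$, taking the infimum over $\tau\in\Gamma$ proves (7). □

**Remark 1.** Applying an entropy inequality to a conditioned law is the method of Marton (1986). Lemma 1 is related to the soft local times of Popov and Teixeira (2015) and to the coupling of Haghtalab et al. (2021). The law used for (7) is a variant of residual resampling (Liu and Chen, 1998). The step that removes any bound on the seminorm is the closing of cells in Lemma 2. A cell closes only after receiving so much mass that its remaining fluctuations cost a negligible fraction of its divergence.

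Now let the partition and the seminorm $\|\cdot\|_n$ depend on $n$, and write $R_n$ for the resolution.

**Corollary 1.** *Assume that $R_n\to0$. This holds in particular if*
$$\liminf_{n\to\infty}np>0\quad\text{and}\quad\mathbf E\|\mu_n-\mu\|_n\to0.\tag{14}$$
*Let $T_n$ satisfy $|T_n(\tau)-T_n(\sigma)|\le\|\tau-\sigma\|_n$, and let $s_n\to\infty$. Suppose that*
$$\frac n{s_n}\,I(\{\tau:T_n(\tau)>t\})\to g(t)$$
*for all $t$ near $\varepsilon$, where $g$ is finite and continuous at $\varepsilon$. Then*
$$\lim_{n\to\infty}\frac1{s_n}\log\mathbf P\{T_n(\mu_n)>\varepsilon\}=-g(\varepsilon).$$

**Proof.** By (5), condition (14) implies $R_n\to0$. We have
$$\{T_n>\varepsilon\}^\rho\subset\{T_n>\varepsilon-\rho\},\qquad\{T_n>\varepsilon+\rho\}^\rho\subset\{T_n>\varepsilon\}.$$
Apply Theorem 1 with fixed $\alpha$ and $\rho$, let $n\to\infty$, and then let $\alpha,\rho\to0$. □

**Example 1** (*Too many cells*). Take equiprobable cells with $\lambda=n/m\to0$, and put $s_n=\log(1/\lambda)$. Let $B$ be a set of $\lceil1/(\lambda s_n)\rceil$ cells, and put
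$$\|v\|_n=n\max_{j\in B}|v_j|,\qquad T_n(\tau)=\|\tau-\mu\|_n.$$
Then $\mathbf ET_n(\mu_n)\le2\lambda|B|\to0$. By (2) and (3), the limit in Corollary 1 is $g(t)=t$.

However, for $0<\varepsilon<1$ and large $n$, one observation in $B$ makes $T_n(\mu_n)>\varepsilon$. This event has probability $(1+o(1))/s_n$, so
$$s_n^{-1}\log\mathbf P\{T_n(\mu_n)>\varepsilon\}\to0\ne-g(\varepsilon).$$
The same argument works along a subsequence. Thus, for equiprobable cells, a vanishing mean error suffices in Corollary 1 for all seminorms if and only if $m=O(n)$. Barron (1989) found the same boundary for a different question, the existence of uniformly exponentially consistent tests.

## 3. The error in a norm

For the statistic $\|\mu_n-\mu\|$ itself, put
$$G(t)=\inf\{I(\tau,\mu):\|\tau-\mu\|>t\}.$$
The next result needs no limiting rate function and no continuity assumption. Its restriction on $G(t)$ allows all exponents of order $o(n)$.

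**Theorem 2.** *For every $\delta>0$ there is a constant $C$, depending only on $\delta$, with the following property. For every $n$, partition and seminorm, and every $t>0$ with $t\ge CR$ and $G(t)\le1/25$,*
$$e^{-(1+\delta)nG(t)}\le\mathbf P\{\|\mu_n-\mu\|>t\}\le e^{-(1-\delta)nG(t)}.$$

**Proof.** We first show that, for an absolute constant $C_0$,
$$G((1+\eta/3)t)\le(1+C_0\eta)\,G(t)\quad\text{if }0<\eta\le10^{-3}\text{ and }G(t)\le1/25.\tag{15}$$
Take $G(t)<r\le0.045$. Let $\tau$ maximize $\|\tau-\mu\|$ subject to $I(\tau,\mu)\le r$, and call the maximum $\psi$. Then $\psi>t$. We cannot simply move $\tau$ away from $\mu$, since some coordinates might become negative.

Put $u_j=\tau_j/p_j$, $S=\{j:u_j<0.01\}$ and $\kappa=\mu(S)$. As $h(0.01)>0.94$, we have $0.94\kappa\le r$, so $\kappa<0.05$. Let
$$\nu=\mu(\cdot\mid S^c),\qquad\sigma=\mu-\tfrac32(\nu-\mu).$$
Then $\sigma$ is a distribution, and by (2),
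$$I(\sigma,\mu)\le\kappa\,h(2.5)+\frac{2.25\,\kappa^2}{1-\kappa}\le0.92\,\kappa\le r.$$
Hence $\|\nu-\mu\|=\frac23\|\sigma-\mu\|\le\frac23\psi$. It follows that $\tau'=\tau+\eta(\tau-\nu)$ satisfies
$$\|\tau'-\mu\|\ge(1+\eta)\psi-\tfrac23\eta\psi>(1+\eta/3)t.$$

Put $u_j'=\tau_j'/p_j$. On $S$ we have $u_j'=(1+\eta)u_j<1$, so $h(u_j')\le h(u_j)$. Outside $S$ we have $|u_j'-u_j|\le\eta(|u_j-1|+2\kappa)$ and $u_j'\ge u_j/2$. In particular $\tau'$ is a distribution. Since $u_j\ge0.01$ outside $S$, there we get, with absolute constants,
$$\begin{aligned}h(u_j')-h(u_j)&\le(u_j'-u_j)\log u_j'\\&\le C_1\eta\,(|u_j-1|+\kappa)(|\log u_j|+\kappa)\le C_2\eta\,(h(u_j)+\kappa u_j).\end{aligned}$$
Summing with weights $p_j$ gives $I(\tau',\mu)\le r+C_2\eta(r+\kappa)$. Letting $r\downarrow G(t)$ proves (15).

Now take $\rho=\eta t/4$ and $C\ge8/(\eta\alpha^3)$. Since $t-\rho\ge t/(1+\eta/3)$, Theorem 1 and (15) give
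$$-(1+3\alpha)(1+C_0\eta)\,nG(t)-1\le\log\mathbf P\{\|\mu_n-\mu\|>t\}\le-\frac{1-5\alpha}{1+C_0\eta}\,nG(t)+4\alpha^{-2}.$$
Choose $\alpha$ and $\eta$ so that both factors are within $\delta/2$ of 1. By (5) and Markov's inequality, the probability is at most $2/C$. The left inequality then shows that $nG(t)\to\infty$ uniformly as $C\to\infty$. So for large $C$ the additive constants are at most $\delta nG(t)/2$. □

Beirlant et al. (2001) showed that the $L_1$ error of the histogram has a rate that does not depend on the density. For bounded densities on a cube this remains true in $L_q$, $1<q<\infty$, at a speed that depends on $q$.

**Corollary 2.** *Let $\mu$ have a bounded density on $[0,1]^d$, and let $f_n$ be the histogram on $m$ cells of equal volume. If $m\to\infty$ and $m/n\to0$, then for $1<q<\infty$ and $\varepsilon>0$,*
$$\lim_{n\to\infty}\frac{m^{1-1/q}}{n\log m}\log\mathbf P\{\|f_n-\mathbf Ef_n\|_q>\varepsilon\}=-\frac\varepsilon q.$$

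**Proof.** Discard the null cells, and let $B$ bound the density, so that $p_j\le B/m$. The relevant norm is $\|v\|=\theta^{-1}(\sum_j|v_j|^q)^{1/q}$, where $\theta=m^{1/q-1}$. A Poisson variable of mean $w\ge1$ has $q$th absolute central moment $O(w^{q/2})$, whence $R_n=O(\sqrt{m/n})$. By Theorem 2 it suffices to prove that $G(\varepsilon)\sim(\varepsilon/q)\,\theta\log m$.

The upper bound follows from (2) and (3), using a cell with $p_j\ge1/m$ and $u=(\varepsilon+o(1))\theta$.

For the lower bound let $v=\tau-\mu$, where $\|v\|>\varepsilon$ and $I(\tau,\mu)=O(\theta\log m)$. Fix a small $\gamma>0$ and divide the cells into three groups.

- Cells with $m|v_j|\le\gamma$ contribute at most $2\gamma^{q-1}$ to $\|v\|^q$.
- On cells with $\gamma<m|v_j|\le m^{1/q-\gamma}$, (2) gives $p_jh(\tau_j/p_j)\ge c|v_j|$ with $c=c(\gamma,B)>0$. They contribute $O(m^{-\gamma(q-1)}\log m)=o(1)$.
- On the remaining cells $v_j>0$ for large $m$, and the sum of these $v_j$ is at least $\theta(\varepsilon^q-2\gamma^{q-1}-o(1))^{1/q}$.

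In the last group, (2) gives $p_jh(\tau_j/p_j)\ge v_j\big((1/q-\gamma)\log m-\log(eB)\big)$. Sum over this group and let $\gamma\to0$. □

## 4. The $\chi^2$-divergence and the information divergence

Consider the Pearson statistic $\chi_n^2=\chi^2(\mu_n,\mu)$, the Neyman statistic $\tilde\chi_n^2=\chi^2(\mu,\mu_n)$, and $\tilde I_n=I(\mu,\mu_n)$. Moderate deviations of $\chi_n^2$ were studied by Kallenberg (1985), Mirakhmedov (2022) and Yu and Miao (2025), and power divergences by Harremoës and Vajda (2010). We give a single formula for unequal cells and bounded thresholds above the resolution.

**Theorem 3.** *Suppose that $p\to0$, that $\varepsilon_n>0$ is bounded, and that*
$$\frac mn+\frac1{n^2}\sum_j\frac1{p_j}=o(\varepsilon_n).\tag{16}$$
*Then*
$$\log\mathbf P\{\chi_n^2>\varepsilon_n\}\sim-np\;h\big(1+\sqrt{\varepsilon_n/p}\big).$$
*For fixed $\varepsilon_n=\varepsilon$, the right side is asymptotic to $-\frac12n\sqrt{\varepsilon p}\,\log(1/p)$.*

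**Proof.** Use $\|v\|^2=\sum_jv_j^2/p_j$. For this norm $\pi$ is an orthogonal projection, so $R_n^2$ is at most the left side of (16).

Let $t=\|\tau-\mu\|>0$ and $f_j=(\tau_j/p_j-1)/t$. Under $\mu$, the function $f$ has mean 0 and variance 1, and so $f\le p^{-1/2}$. Under $\tau$ it has mean $t$. The standard bound of Bennett (1962) reads
$$\log\sum_jp_je^{sf_j}\le p\big(e^{s/\sqrt p}-1-s/\sqrt p\big),\qquad s>0.$$
Therefore
$$I(\tau,\mu)\ge\sup_{s>0}\Big(st-\log\sum_jp_je^{sf_j}\Big)\ge p\,h(1+t/\sqrt p).$$
Conversely, apply (3) to a smallest cell, with $u^2\downarrow\varepsilon_np/(1-p)$. Together these give
$$0\le G(\sqrt{\varepsilon_n})-p\,h\big(1+\sqrt{\varepsilon_n/p}\big)\le\varepsilon_np.$$
By (2), the term $p\,h(1+\sqrt{\varepsilon_n/p})$ tends to zero and is of larger order than $\varepsilon_np$. Apply Theorem 2. □

**Theorem 4.** *If $p\to0$ and $np/\log m\to\infty$, then for every $\varepsilon>0$,*
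$$\lim_{n\to\infty}\frac1{np}\log\mathbf P\{\tilde I_n>\varepsilon\}=\lim_{n\to\infty}\frac1{np}\log\mathbf P\{\tilde\chi_n^2>\varepsilon\}=-1.$$

**Proof.** Both statistics are infinite when a given smallest cell is empty, which has probability $(1-p)^n$.

For the upper bound fix $0<\eta<1$. If $\mu_n(A_j)\ge\eta p_j$ for all $j$, then $\tilde I_n\le\tilde\chi_n^2\le\chi_n^2/\eta$. By the binomial Chernoff bound, both probabilities are therefore at most
$$m\,e^{-np\,h(\eta)}+\mathbf P\{\chi_n^2>\eta\varepsilon\}.$$
Since $m\le1/p$ and $np\to\infty$, condition (16) holds for fixed thresholds. By Theorem 3, the logarithm of the last term, divided by $np$, tends to $-\infty$. Let $\eta\to0$. □

**Remark 2.** For equiprobable cells, $m\to\infty$ and fixed $\varepsilon$, the conditions of Theorems 3 and 4 are $m=o(n)$ and $m\log m=o(n)$. Neither $o$ can be replaced by $O$.

If $m/n\to c\in(0,\infty)$, then $\chi_n^2$ has mean tending to $c$ and variance tending to zero. So $\mathbf P\{\chi_n^2>\varepsilon\}\to1$ for $\varepsilon<c$.

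If $n/(m\log m)\to c\in(0,\infty)$, let $z=m(1-1/m)^n$ be the expected number of empty cells. By the second moment method, some cell is empty with probability at least $z/(1+z)$. The lower limits in Theorem 4 are then at least $-(1-1/c)_+>-1$.

## 5. The $\chi^2$-divergence in contingency tables

Let the cells form a $k\times k$ table, each having probability $k^{-2}$. This is the hypothesis of independence with equiprobable marginal classes. For a table $\tau$ with row sums $a_i$ and column sums $b_j$, *Pearson's mean square contingency* is
$$\phi^2(\tau)=\sum_{i,j}\frac{\tau_{ij}^2}{a_ib_j}-1,$$
where empty rows and columns are omitted. Gretton and Györfi (2010) gave exponential bounds for the $L_1$ and likelihood ratio statistics of independence. We show that $\phi^2(\mu_n)$ has two further unconventional rates, according to whether the margins are free or fixed.

When $k$ divides $n$, let $M_n$ be the event that all row and column sums of $\mu_n$ equal $1/k$.

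**Theorem 5.** *Suppose that $k\to\infty$ and $k^2/n\to0$, and let $\varepsilon>0$.*

(i) *If $\varepsilon$ is not an integer, then*
$$\lim_{n\to\infty}\frac kn\log\mathbf P\{\phi^2(\mu_n)>\varepsilon\}=-2\lceil\varepsilon\rceil.$$

(ii) *If $k$ divides $n$, then, with $\omega(\varepsilon)=\lfloor\varepsilon\rfloor+\sqrt{\varepsilon-\lfloor\varepsilon\rfloor}$,*
$$\lim_{n\to\infty}\frac k{n\log k}\log\mathbf P\{\phi^2(\mu_n)>\varepsilon\mid M_n\}=-\omega(\varepsilon).$$

**Proof.** (i) Put $s=\lceil\varepsilon\rceil$. Suppose that $X_i$ falls in cell $(i,i)$ for $i\le s$, and that all other observations avoid the first $s$ rows and columns. This has probability at least
$$k^{-2s}(1-s/k)^{2n}=e^{-(2s+o(1))n/k}.$$
The table then has $s+1$ diagonal blocks. By the Cauchy–Schwarz inequality each contributes at least 1 to $\phi^2+1$, so $\phi^2\ge s>\varepsilon$. This proves the lower bound.

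For the upper bound fix $0<\eta<1$, and write $\tau=\mu_n$. Call a row or column *light* if its sum is below $\eta/k$. Any union of $2s$ such lines has $\mu$-probability $(2s+o(1))/k$. By the Chernoff and union bounds, the probability of at least $2s$ light lines is at most
$$(2k)^{2s}\,e^{-(2s\,h(\eta)+o(1))n/k}.\tag{17}$$
For fixed $\gamma>0$, Theorem 3 shows that $\mathbf P\{\chi_n^2>\gamma\}$ is negligible at speed $n/k$. So suppose that there are fewer than $2s$ light lines and that $\chi_n^2\le\gamma$. We split $\sum\tau_{ij}^2/(a_ib_j)$ into three parts.

*Both lines light.* Any single line contributes at most 1. There are at most $s-1$ light rows or at most $s-1$ light columns, so this part is at most $s-1$.

*Exactly one line light.* Every entry is at most $k^{-2}+\sqrt\gamma/k$. A light row contributes at most the largest ratio $\tau_{ij}/b_j$ over columns that are not light, and similarly for a light column. So this part is at most $2s(k^{-1}+\sqrt\gamma)/\eta$.

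*Neither line light.* Use $1/x=2-x+(x-1)^2/x$ with $x=ka_i$, together with $k^{-1}\sum_i(ka_i-1)^2\le\gamma$. This shows that $\sum(k^2a_i)^{-1}\le1+\gamma/\eta$, the sum being over rows that are not light. The same holds for columns. Write $\tau_{ij}=k^{-2}+(\tau_{ij}-k^{-2})$. By Minkowski's inequality, this part is at most $(1+\gamma/\eta+\sqrt\gamma/\eta)^2$.

Since $\varepsilon>s-1$, these bounds give $\phi^2<\varepsilon$ for small $\gamma$ and large $k$. Letting $\eta\to0$ in (17) proves (i).

(ii) Put $\ell=n/k$. By Stirling's formula and $\ell/k\to\infty$,
$$\mathbf P(M_n)=\Big(\frac{n!}{(\ell!)^kk^n}\Big)^2\ge(e\sqrt\ell)^{-2k}=e^{-o(\ell\log k)}.$$
On $M_n$ we have $\phi^2(\mu_n)=\chi_n^2$. Let $\Gamma$ be the set of tables $\sigma$ with uniform margins and $\chi^2(\sigma,\mu)>\varepsilon$. Apply (6) with the norm used in Theorem 3, a fixed $\alpha$, and $\rho=2\alpha^{-3}R_n\to0$. For the upper bound it suffices to prove that
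$$I(\Gamma^\rho)\ge(\omega(\varepsilon)-o(1))\frac{\log k}k.\tag{18}$$

Take $\sigma\in\Gamma$ and $\tau$ with $\|\tau-\sigma\|\le\rho$. We may assume $I(\tau,\mu)=O(k^{-1}\log k)$. Put $x=k(\sigma-\mu)$ and $y=k(\tau-\mu)$. In the Euclidean norm, $|x|^2>\varepsilon$ and $|x-y|\le\rho$. The margins force $x_{ij}\le1$.

Fix $0<\gamma<1$, and let $S$ be the set of cells with $y_{ij}>k^{-\gamma}$. Since $I(\tau,\mu)=k^{-2}\sum h(1+ky_{ij})$, (2) gives
$$\sum_{S^c}y_{ij}^2\le4k^{1-\gamma}I(\tau,\mu)\to0,\qquad I(\tau,\mu)\ge\frac{(1-\gamma)\log k-1}k\sum_Sy_{ij}.$$
On $S$ put $z_{ij}=\min(y_{ij},1)$. Then $|z_{ij}-x_{ij}|\le|y_{ij}-x_{ij}|$, so $\sum_Sz_{ij}^2\ge\varepsilon-o(1)$.

Numbers in $[0,1]$ satisfy $\sum z_{ij}\ge\omega(\sum z_{ij}^2)$. Indeed, $\sum z_{ij}$ is concave in the variables $z_{ij}^2$, so for a fixed sum of squares it is minimized with at most one of them strictly between 0 and 1. As $\omega$ is continuous and increasing, $\sum_Sy_{ij}\ge\omega(\varepsilon)-o(1)$. Letting $\gamma\to0$ proves (18).

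For the lower bound, divide $\{1,\dots,n\}$ into $k$ blocks of size $\ell$. Given $M_n$, the table of counts is distributed as the numbers of indices that a uniform random permutation sends from block $i$ to block $j$.

Take $\varepsilon'>\varepsilon$ and $z_1,\dots,z_s\in(0,1]$ with $\sum z_i^2=\varepsilon'$ and $\sum z_i=\omega(\varepsilon')$. Put $c_i=\lceil z_i\ell\rceil$. The probability that, for each $i\le s$, the first $c_i$ indices of block $i$ are sent into block $i$ is at least
$$\prod_{i\le s}\frac{\ell(\ell-1)\cdots(\ell-c_i+1)}{n^{c_i}}\ge(ek)^{-\sum_ic_i}=e^{-(\omega(\varepsilon')+o(1))\,\ell\log k}.$$
On this event $\chi_n^2\ge\sum_i(z_i-1/k)^2>\varepsilon$ for large $k$. Let $\varepsilon'\downarrow\varepsilon$. □

**Remark 3.** The conditional law in (ii) is also the law of the table obtained by grouping two independent real variables into $k$ equal classes by their ranks. So (ii) gives the exact rate of the rank version of Pearson's test, for all continuous marginal distributions. With free margins the exponent is smaller by a factor of order $\log k$, because nearly emptying a row and a column is cheaper than filling a cell. We make no claim about the limit in (i) at integer $\varepsilon$.
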